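\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Projection-Free Stochastic Multi-Level Optimization\\ over the Nuclear Norm Ball in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection-free methods for stochastic multi-level optimization are analyzed by counting samples and linear minimizations. On the nuclear norm ball neither is cheap: a sample gives a matrix, and a linear minimization is an eigenvector computation on a sum of many such matrices. We count stochastic gradient--vector products and vector operations instead. We give an algorithm with total cost $\Ot(\epsilon^{-3})$ for Frank-Wolfe gap $\epsilon$ and $\Ot(\epsilon^{-2})$ for convex objectives, all eigenvector computations included, that stores $\Ot(\epsilon^{-1})$ vectors and samples. Both costs are optimal up to logarithms and equal the known sample complexities. For convex problems with rank-one data on $m\times n$ matrices and inner levels of width $O(m+n)$, it is a single-pass method with running time $\Ot((m+n)\epsilon^{-2})$, nearly linear in the size of its data. We also show that the faster sample complexities of the other two standard settings cannot be turned into such cost bounds. Squared gradient mapping $\epsilon$ needs $\widetilde\Theta(\epsilon^{-5/2})$ products, although $O(\epsilon^{-3/2})$ samples suffice. Strongly convex objectives need $\widetilde\Theta(\epsilon^{-2})$ products, as many as convex ones.
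\end{abstract}

\section{Introduction}
We study stochastic multi-level compositional optimization over the nuclear norm ball,
\begin{equation}\label{eq:prob}
\min_{X\in\X}F(X)=u^K(X),\qquad u^i(X)=f_i\big(X,u^{i-1}(X)\big),\qquad \X=\{X\in\R^{m\times n}:\|X\|_*\le R\}.
\end{equation}
Here $u^0$ is empty, $u^i\in\R^{d_i}$ and $d_K=1$. Each level is known only through unbiased estimates $f_i(\cdot;\xi)$ and $\nabla f_i(\cdot;\xi)$. The usual composition $f_K\circ\cdots\circ f_1$ is the case in which only the first level reads $X$. Letting every level read $X$, as in \cite{rusz}, avoids copying the matrix into the inner variables. We put $d=m+n+\max_i d_i$.

Three criteria are standard: the Frank-Wolfe gap, the gradient mapping with a fixed parameter $\beta>0$, and, for convex $F$, the optimal gap. They are
\[
\F(X)=\max_{Z\in\X}\ip{\nabla F(X)}{X-Z},\qquad
\G(X)=\beta^2\big\|X-\Pi_\X\big(X-\tfrac1\beta\nabla F(X)\big)\big\|_F^2,\qquad F(X)-F_\star,
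\]
where $\Pi_\X$ is the projection onto $\X$ and $F_\star=\min_\X F$. For each of them, Jiang et al.~\cite{jiang24} gave a projection-free variance reduction method (PMVR) and bounded its calls to a stochastic first-order oracle (SFO) and a linear minimization oracle (LMO). The nuclear norm ball is their first application. It is also the usual reason to avoid projections, since its LMO needs only a leading singular pair.

These two counts leave open how much computation the problem takes. Forming one stochastic gradient costs as much as $\min(m,n)$ gradient--vector products. One can instead keep the gradient estimator as a list of samples and run the Lanczos method on it. Then every Lanczos step passes over the list, and the costs multiply. For the Frank-Wolfe gap there are $\epsilon^{-2}$ LMO calls, $\epsilon^{-1/2}$ steps per call and $\epsilon^{-2}$ samples in the list, for a total of $\epsilon^{-9/2}$. Even one step per call would cost $\epsilon^{-4}$, while the sample complexity is $\epsilon^{-3}$.

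We therefore ask whether the matrix constraint can be handled at the price of a few vector operations per sample. We charge one unit of \emph{cost} for a stochastic gradient--vector product and one unit for $O(d)$ arithmetic operations. There is no LMO or projection oracle. The answer depends on the criterion, as Table~\ref{tab} shows.

\begin{table}[t]
\caption{Dependence on $\epsilon$, up to logarithms, for the Frank-Wolfe gap (FG), gradient mapping (GM) and optimal gap (OG) with convex (CVX) or strongly convex (SC) objectives. The ``Lanczos'' column is our accounting of large-batch PMVR with an implicit estimator: LMO calls $\times$ samples of non-negligible weight in the estimator $\times$ $\epsilon^{-1/2}$. The two upper bounds for GM come from different algorithms.}\label{tab}
\centering\small\medskip
\begin{tabular}{lccccccc}
\toprule
&\multicolumn{3}{c}{PMVR \cite{jiang24}}&\multicolumn{4}{c}{This paper}\\
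\cmidrule(r){2-4}\cmidrule(l){5-8}
Criterion&SFO&LMO&Lanczos&Total cost&Products&Lower bound&Theorems\\
\midrule
FG&$\epsilon^{-3}$&$\epsilon^{-2}$&$\epsilon^{-9/2}$&$\epsilon^{-3}$&$\epsilon^{-3}$&$\epsilon^{-3}$&\ref{thm:fg}, \ref{thm:fglow}\\
GM&$\epsilon^{-3/2}$&$\epsilon^{-2}$&$\epsilon^{-7/2}$&$\epsilon^{-3}$&$\epsilon^{-5/2}$&$\epsilon^{-5/2}$&\ref{thm:fg}, \ref{thm:gm}, \ref{thm:gmlow}\\
OG, CVX&$\epsilon^{-2}$&$\epsilon^{-1}$&$\epsilon^{-7/2}$&$\epsilon^{-2}$&$\epsilon^{-2}$&$\epsilon^{-2}$&\ref{thm:og}, \ref{thm:oglow}\\
OG, SC&$\epsilon^{-1}$&$\epsilon^{-1}$&$\epsilon^{-5/2}$&$\epsilon^{-2}$&$\epsilon^{-2}$&$\epsilon^{-2}$&\ref{thm:og}, \ref{thm:oglow}\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are the following.
\begin{enumerate}
\item For the Frank-Wolfe gap and for convex objectives, the entire cost can be brought down to the sample complexity of PMVR, up to logarithms, with memory $\Ot(\epsilon^{-1})$ (Theorems~\ref{thm:fg} and~\ref{thm:og}). We assume no eigengap and no low-rank solution.
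\item For rank-one data we also pay for evaluating the oracle. The running times are $\Ot(d\epsilon^{-3})$ and $\Ot(d\epsilon^{-2})$, in one pass over the data (Theorem~\ref{thm:time}).
\item For the gradient mapping the optimal number of products is $\widetilde\Theta(\epsilon^{-5/2})$ (Theorems~\ref{thm:gm} and~\ref{thm:gmlow}). For strongly convex objectives it is $\widetilde\Theta(\epsilon^{-2})$ (Theorems~\ref{thm:og} and~\ref{thm:oglow}). In both settings, a method with the sample complexity of PMVR must use $\Omega(1/\epsilon)$ products per sample in the worst case.
\end{enumerate}

\section{Related Work}
\subsection{Stochastic Multi-Level Compositional Optimization}
The first rates for many levels deteriorated with $K$ in the exponent \cite{yang}. Variance reduction gives $O(\epsilon^{-3})$ samples for gradient norm $\epsilon$ at every fixed depth \cite{zhangxiao,jiang22}. Xiao et al.~\cite{xiao} gave a projection-free method for the gradient mapping. Jiang et al.~\cite{jiang24} improved it and covered the other criteria, matching single-level methods such as SPIDER-FW \cite{spiderfw}. Their extended version \cite{jiang26} adds parameter-free, momentum and finite-sum variants, and Chayti and Fakhouri~\cite{chayti} treat non-smooth outer functions. These projection-free guarantees are stated in SFO and LMO calls.

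\subsection{Projection-Free Algorithms for Matrix Problems}
With exact gradients and approximate eigenvectors, Frank-Wolfe solves smooth convex problems with $\Ot(\epsilon^{-3/2})$ products by full gradients \cite{hazan,jaggi}. Yurtsever et al.~\cite{sketchy} reduce storage by accessing gradients through products and sketching the iterate. Ding and Udell~\cite{ding} combine this with finite-sum variance reduction and inexact linear minimization. Faster methods exist under growth conditions, with costs depending on the structure of the solution \cite{blockfw,garberkaplan,garber26}. Sketched matrix multiplicative weights \cite{ftcl,rankone} use $\Ot(\epsilon^{-2})$ rounds, each with $\Ot(\epsilon^{-1/2})$ products by the sum of all past gradients. To our knowledge, no earlier method matches the sample complexity in total work on \eqref{eq:prob}, even for $K=1$.

Our algorithm uses several known ideas. These are randomized range finding \cite{hmt}, deflation before sampling as in Hutch++ \cite{hutch}, multilevel Monte Carlo \cite{giles}, and variance reduction on a binary tree \cite{arora}. Its eigenvector routine combines shift-and-invert \cite{shift} with recursively preconditioned Chebyshev iteration \cite{st}.

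Our non-convex lower bounds use randomly rotated chains, following \cite{cdhs,arjevani}. The $\Omega(\epsilon^{-3})$ chain of \cite{arjevani} occupies a region whose diameter grows as $\epsilon\to0$, so we need a different one. Buzaglo and Kornowski~\cite{buzaglo} add a radial quadratic to a hard function to bound the Frank-Wolfe gap on a Euclidean ball, and our function has a similar term. Matrix--vector lower bounds for eigenvectors of a fixed matrix appear in \cite{simchowitz}.

\section{The Proposed Methods}
We first fix the model and then treat the three criteria in turn. All proofs are in the appendix.

\subsection{Assumptions}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. A pair $v=(X,u)$ is regarded as a vector, so $\|v\|^2=\|X\|_F^2+\|u\|^2$. The following hold for every level $i$, all $v,v'\in\X\times\R^{d_{i-1}}$ and all unit vectors $y\in\R^{d_i}$.

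\begin{ass}[Bounded moments]\label{a1}
The estimates $f_i(v;\xi)$ and $\nabla f_i(v;\xi)$ are unbiased for the value and Jacobian of $f_i$, and
\[\E\|f_i(v;\xi)-f_i(v)\|^2\le H^2,\qquad \E\|\nabla f_i(v;\xi)^\top y\|^2\le H^2.\]
\end{ass}
\begin{ass}[Average smoothness]\label{a2}
\[\E\|f_i(v;\xi)-f_i(v';\xi)\|^2\le H^2\|v-v'\|^2,\qquad \E\|(\nabla f_i(v;\xi)-\nabla f_i(v';\xi))^\top y\|^2\le H^2\|v-v'\|^2.\]
\end{ass}
Both follow from Assumptions 2--4 of \cite{jiang24}. They imply that $F$ is $L$-Lipschitz and $L$-smooth for some $L=L(K,H)$.

\paragraph{Oracle and cost.} Split $\nabla f_i(X,u;\xi)^\top y$ into its matrix block $G_i(X,u,y;\xi)\in\R^{m\times n}$ and its vector block $h_i(X,u,y;\xi)\in\R^{d_{i-1}}$. A call to the \emph{stochastic product oracle} (SPO) specifies $i$, $X\in\X$, $u$, $y$, a vector $w$, and a new or previously drawn sample $\xi$. It returns $f_i(X,u;\xi)$, $h_i(X,u,y;\xi)$, and one of the products $G_iw$ and $G_i^\top w$, as the caller chooses. Our algorithms pass $X$ by reference, as a list of rank-one terms.

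The \emph{cost} of an algorithm is its number of SPO calls plus its number of arithmetic operations divided by $d$. Arithmetic is exact, and a Gaussian draw is one operation. \emph{Memory} is the number of stored samples and vectors of length $d$. The notation $O(\cdot)$ hides constants depending on $K,H,R,\beta$. As in \cite{jiang24}, these may be exponential in $K$. The notation $\Ot(\cdot)$ also hides powers of $\log(d/(\epsilon\delta))$, where $\delta$ is the failure probability. Throughout, $\epsilon$ is sufficiently small.

\paragraph{Lower bounds.} We say that a task \emph{requires $N$ calls} if there are $m,n\le\mathrm{poly}(1/\epsilon)$ with the following property. Every randomized algorithm that makes at most $N$ SPO calls and outputs a point of $\X$ fails with probability at least $3/4$ on some $m\times n$ instance with $K=1$, $R=3$ and $H$ an absolute constant. Computation, memory and reuse of samples are unrestricted. Appending identity levels extends such a bound to every $K$.

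\subsection{Results for Frank-Wolfe Gap}
Let $\D(G)=\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$. Linear minimization over $\X$ amounts to finding a leading eigenvector of $\D(G)$, and it tolerates errors in the spectral norm. We say that a symmetric matrix has \emph{size} $k$ if it is held in memory $k$ and can be multiplied by a vector at cost $k$. The method has three parts.

\paragraph{Compression.} Estimating a mean to accuracy $1/k$ takes $k^2$ samples. We show that, in the spectral norm, such an estimate can be built at cost $\Ot(k^2)$ with size only $\Ot(k)$ (Lemma~\ref{lem:comp}). The noise has bounded total variance, so only $O(2^j)$ orthogonal directions can have variance about $2^{-j}$. Each of these needs $k^22^{-j}$ samples, and hence every scale costs about $k^2$. We store the action of the estimate on the $\Ot(k)$ noisiest directions. On their complement, $\Ot(k)$ raw samples suffice.

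\paragraph{Tracking.} Put $y^K=1$ and $y^{i-1}=\E\,h_i(X,u^{i-1},y^i;\xi)$. The chain rule reads
\begin{equation}\label{eq:chain}
\nabla F(X)=\sum_{i=1}^K\E\,G_i(X,u^{i-1},y^i;\xi).
\end{equation}
We track the values $u^i$, then the adjoints $y^i$, and then this sum. Each is a mean $\bar g(z_t)=\E\,g(z_t;\xi)$ along a sequence with steps of length $O(\eta)$. With $J=\lceil\log_2(1/\eta)\rceil$ and $t_j=2^j\lfloor t/2^j\rfloor$, we write
\begin{equation}\label{eq:tree}
\bar g(z_t)=\sum_{j=0}^{J-1}\big(\bar g(z_{t_j})-\bar g(z_{t_{j+1}})\big)+\bar g(z_{t_J})
\end{equation}
and refresh term $j$ every $2^j$ steps. There are only $J+1$ terms, so their estimates need not be unbiased. This is why we use \eqref{eq:tree} in place of the momentum recursion of PMVR.

\paragraph{Linear minimization.} We keep the compressed gradient at a geometric sequence of accuracies $s$, with sizes $\Ot(1/s)$. Each approximation preconditions the next finer one. A leading eigenvector then costs as much as polylogarithmically many products with the finest one (Lemma~\ref{lem:eig}).

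\begin{algorithm}[t]
\caption{Compressed Multi-level Frank-Wolfe (CMFW)}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $T$, $\eta$. Set $X_0=0$, $N=\lceil\eta^{-1}\log(1/\eta)\rceil$, $s_j=(L+1)16^{-j}$, and $M=\min\{j:s_j\le\eta\}$.
\FOR{$t=0,\dots,T-1$}
\STATE Update the estimates of $u^1,\dots,u^{K-1}$ and $y^{K-1},\dots,y^1$ at $X_t$ by \eqref{eq:tree}.
\STATE Update compressed estimates $A_1,\dots,A_M$ of \eqref{eq:chain}, with accuracies $s_1,\dots,s_M$ (Lemma~\ref{lem:track}).
\STATE Compute a unit vector $w_t=(a_t,b_t)\in\R^m\times\R^n$ from $A_1,\dots,A_M$ (Lemma~\ref{lem:eig}).
\STATE Set $Z_t=-2Ra_tb_t^\top$ and $X_{t+1}=\eta\sum_{r=\max(0,t-N+1)}^{t}(1-\eta)^{t-r}Z_r$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} combines the three parts. Its last step is the Frank-Wolfe update with terms of negligible weight removed. For the present criterion, we estimate the gap at $O(\log(1/\delta))$ random iterations and return the best of these iterates.

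\begin{theorem}\label{thm:fg}
Under Assumptions~\ref{a1} and~\ref{a2}, CMFW with suitable $\eta=\Theta(\epsilon)$ and $T=\Theta(\epsilon^{-2})$ returns $X\in\X$ with $\F(X)\le\epsilon$ with probability at least $1-\delta$. Its cost is $\Ot(\epsilon^{-3})$ and its memory is $\Ot(\epsilon^{-1})$.
\end{theorem}
\begin{theorem}\label{thm:fglow}
Finding $X$ with $\F(X)\le\epsilon$ requires $\Omega(\epsilon^{-3})$ calls.
\end{theorem}
\noindent\textbf{Remark:} Theorem~\ref{thm:fglow} is the fixed-radius counterpart of \cite{arjevani}, and is a special case of our construction for the gradient mapping. The memory in Theorem~\ref{thm:fg} is also nearly optimal among methods that return $X$ in factored form. Indeed, for $F(X)=\frac12\|X-RI_k/k\|_F^2$, every $X\in\X$ of rank at most $k/2$ has $\F(X)\ge F(X)-F_\star\ge R^2/(4k)$.

\subsection{Results for Gradient Mapping}
The optimality condition for the projection gives $\G\le\beta\F$. So Theorem~\ref{thm:fg} already achieves $\G(X)\le\epsilon$ at cost $\Ot(\epsilon^{-3})$. Longer steps reduce the number of products. The variant CMFW-v2 keeps an explicit low-rank estimate $\widehat G_t$ of $\nabla F(X_t)$ with spectral error $O(\epsilon)$. It computes
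\begin{equation}\label{eq:v2}
g_t=-\min_{Z\in\X}\Big\{\ip{\widehat G_t}{Z-X_t}+\frac\beta2\|Z-X_t\|_F^2\Big\}
\end{equation}
and the minimizer $Z_t$. This is a thin singular value decomposition of a factored matrix and needs no oracle call. If $g_t\le\epsilon/(4\beta)$, the method returns $X_t$. Otherwise it sets
\[X_{t+1}=X_t+\min\{1,\eta/\|Z_t-X_t\|_F\}\,(Z_t-X_t).\]

\begin{theorem}\label{thm:gm}
Under Assumptions~\ref{a1} and~\ref{a2}, CMFW-v2 with $\eta=\sqrt\epsilon/(2L)$ returns $X\in\X$ with $\G(X)\le\epsilon$ with probability at least $1-\delta$. It makes $\Ot(\epsilon^{-5/2})$ SPO calls, and its cost is $\Ot(\mathrm{poly}(1/\epsilon))$.
\end{theorem}
\begin{theorem}\label{thm:gmlow}
For every fixed $\beta>0$, finding $X$ with $\G(X)\le\epsilon$ requires $\Omega(\epsilon^{-5/2})$ calls.
\end{theorem}
\noindent\textbf{Remark:} A matrix of Frobenius norm $\sqrt\epsilon$ and rank $1/\epsilon$ fits in a nuclear norm ball of constant radius. The hard instance has $\epsilon^{-1/2}$ stages. To leave a stage, the algorithm must learn one such matrix, which takes $1/\epsilon$ products for each of its $1/\epsilon$ columns. The SFO returns all columns at once and hides the last factor.

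\subsection{Results for Optimal Gap}
\paragraph{Convex functions:} Only $F$ needs to be convex. The levels may be non-convex.
\begin{theorem}\label{thm:og}
Under Assumptions~\ref{a1} and~\ref{a2}, let $F$ be convex. CMFW with suitable $\eta=\Theta(\epsilon)$ and $T=\Theta(\epsilon^{-1}\log(1/\epsilon))$ satisfies $F(X_T)-F_\star\le\epsilon$ with probability at least $1-\delta$. Its cost is $\Ot(\epsilon^{-2})$ and its memory is $\Ot(\epsilon^{-1})$.
\end{theorem}
\paragraph{Strongly convex functions:} Strong convexity lowers the sample complexity to order $1/\epsilon$ \cite{jiang24}. It does not lower the worst-case cost.
\begin{theorem}\label{thm:oglow}
Let $0<\lambda\le1$ and $\epsilon\le\lambda/8$. For $\lambda$-strongly convex quadratics with Hessian $\lambda I$, finding $X$ with $F(X)-F_\star\le\epsilon$ requires $\epsilon^{-2}/2560$ calls.
\end{theorem}

\section{Matrix Optimization with Rank-One Data}
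So far an SPO call has had unit cost, although the point at which it is evaluated may have rank $1/\epsilon$. We now remove this convention for the following model.

\begin{ass}[Rank-one data]\label{a3}
Each sample occupies $O(d)$ words and contains vectors $a_\xi\in\R^m$ and $b_\xi\in\R^n$ of norm at most one, with
\[f_i(X,u;\xi)=\varphi_i(a_\xi^\top Xb_\xi,u;\xi).\]
On $[-R,R]\times\R^{d_{i-1}}$, the map $\varphi_i(\cdot;\xi)$ and its Jacobian are $H$-Lipschitz. Its value and vector--Jacobian products take $O(d)$ operations, and $\nabla f_i(\cdot;\xi)$ is the Jacobian of $f_i(\cdot;\xi)$.
\end{ass}
This covers bilinear regression and classification, inductive matrix completion and multi-task learning with smooth losses. In this model the levels are insensitive to changes of $X$ that are small in the spectral norm. We can therefore evaluate the coarse terms of \eqref{eq:tree}, which use most of the samples, at sketches of $X_t$ of very low rank.

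\begin{theorem}\label{thm:time}
Under Assumptions~\ref{a1}--\ref{a3}, the guarantee of Theorem~\ref{thm:fg} can be achieved in $\Ot(d\epsilon^{-3})$ arithmetic operations, and that of Theorem~\ref{thm:og} in $\Ot(d\epsilon^{-2})$, all evaluations included. The algorithm makes one pass over the samples and uses $\Ot(d/\epsilon)$ words of memory. As usual, a singular value decomposition of a $k\times d$ matrix is charged $O(dk^2)$ operations.
\end{theorem}
\noindent\textbf{Remark:} Convex problems need $\Omega(\epsilon^{-2})$ samples, already for a linear loss with $m=n=1$, where the task is to find the sign of the bias of a coin. For dense samples, the second bound is therefore within logarithmic factors of the time needed to read that much data.

\section{Conclusion}
On the nuclear norm ball, stochastic multi-level problems can be solved with polylogarithmically many vector operations per sample, for the Frank-Wolfe gap and for convex objectives. For the gradient mapping and for strongly convex objectives, the optimal number of products exceeds the sample complexity of PMVR by a factor $1/\epsilon$. One exponent remains open: the total cost for the gradient mapping lies between $\epsilon^{-5/2}$ and $\epsilon^{-3}$. We have not optimized the logarithmic factors, analyzed finite precision, or tested the algorithms numerically.

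\appendix
\section{Proof of Frank-Wolfe Gap (Theorem~\ref{thm:fg})}
The letter $C$ denotes constants that may change from line to line. In the lemmas, $\Ot$ hides logarithms of $d$, $1/\delta$ and the other parameters. We use the matrix Chernoff and Bernstein inequalities \cite{tropp} in the following form. Let $\bar Y$ be the average of $r$ independent copies of a random symmetric matrix $Y$ of order at most $d$. Then
\begin{align}
0\preceq Y\preceq bI,\ \ \E Y=I&\quad\Longrightarrow\quad\Pr[\lambda_{\min}(\bar Y)\le1/2]\le d\,e^{-r/(8b)},\label{eq:chernoff}\\
\|Y\|\le b,\ \ \|\E Y^2\|\le v&\quad\Longrightarrow\quad\Pr[\|\bar Y-\E Y\|\ge x]\le2d\,e^{-rx^2/(2v+2bx)}.\label{eq:bern}
\end{align}

\subsection{Compression}
The first lemma finds the noisy directions.
\begin{lemma}\label{lem:range}
Let $A$ be a random symmetric matrix with $\|A\|_F\le1$, and let $z=Ag$ for an independent standard Gaussian vector $g$. Let $Q$ project onto the orthogonal complement of $r$ independent copies of $z$. If $r\ge C2^j\ell^2$ with $\ell=\log(2^{j+2}d/\delta)$, then $\|Q\,\E[A^2]\,Q\|\le2^{-j}$ with probability at least $1-\delta$.
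\end{lemma}
\begin{proof}
Put $\theta=2^{-j-1}$ and $\Sigma=\E zz^\top=\E A^2$. Given $A$, the variable $\|z\|^2$ is a combination of $\chi_1^2$ variables with nonnegative weights of sum at most one. Jensen's inequality gives $\E e^{\|z\|^2/4}\le\sqrt2$. Since $x\mathbf 1\{x>b\}\le8e^{x/4-b/8}$, some $b=O(\ell)$ satisfies $\E[\|z\|^2\mathbf 1\{\|z\|^2>b\}]\le\theta$. Let $z'=z\mathbf 1\{\|z\|^2\le b\}$ and $\Sigma'=\E z'z'^\top$. Then $\Sigma\preceq\Sigma'+\theta I$.

Apply \eqref{eq:chernoff} to $(\Sigma'+\theta I)^{-1/2}(z'z'^\top+\theta I)(\Sigma'+\theta I)^{-1/2}$, whose norm is at most $1+b/\theta$. With probability at least $1-\delta$, the empirical second moment $\widehat\Sigma'$ of the truncated copies satisfies $\Sigma'\preceq2\widehat\Sigma'+\theta I$. Since $Q\widehat\Sigma'Q=0$, we get $Q\Sigma Q\preceq2\theta I$.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $A$ be a random symmetric matrix with $\E\|A\|_F^2\le\rho^2$. Suppose that independent copies can be drawn, stored and multiplied by vectors at unit cost. For every $k\ge1$, we can compute a symmetric $\widehat A$ with $\Pr[\|\widehat A-\E A\|\le\rho/k]\ge1-\delta$ in either of two forms.
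\begin{enumerate}
\item[(a)] $\widehat A$ has size $\Ot(k)$, and is built at cost $\Ot(k^2)$ in memory $\Ot(k)$.
\item[(b)] $\widehat A$ is an explicit sum of $\Ot(k^2)$ rank-one terms, and is built with $\Ot(k^2)$ products at cost $\Ot(\mathrm{poly}(k))$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may take $\rho=1$ and $k=2^J$. Let $\delta'=(\delta/(2dk))^C$ for a large constant $C$. We treat bounded $A$ first.

\emph{Step 1: part (a) when $\|A\|_F\le1$.} Apply Lemma~\ref{lem:range} to growing prefixes of one sequence of vectors. This gives projectors $I=Q_0\succeq Q_1\succeq\dots\succeq Q_J$ with $\operatorname{rank}(I-Q_j)=\Ot(2^j)$ such that, except with probability $J\delta'$,
\[\|Q_j\E[A^2]Q_j\|\le2^{-j}\qquad(0\le j\le J).\]
Gram--Schmidt produces orthonormal bases $U_j$ with $U_jU_j^\top=Q_j-Q_{j+1}$ at cost $\Ot(k^2)$. Let $M_j$ be the average of $N_j$ fresh copies of $A$, and define
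\[\widehat A=\sum_{j<J}\big(Q_jM_jQ_j-Q_{j+1}M_jQ_{j+1}\big)+Q_JM_JQ_J.\]
With $\E A$ in place of each $M_j$, the right side telescopes to $\E A$. Hence
\[\|\widehat A-\E A\|\le2\sum_{j\le J}\|Q_j(M_j-\E A)Q_j\|.\]
Condition on the projectors. Since $(Q_jAQ_j)^2\preceq Q_jA^2Q_j$, we can apply \eqref{eq:bern} with $b=1$, $v=2^{-j}$ and $x=1/(2k(J+1))\le2^{-j}$. The $j$th norm exceeds $x$ with probability at most $2d\exp(-2^jN_jx^2/4)$. This is at most $\delta'$ for some $N_j=\Ot(k^22^{-j})$, and then $\|\widehat A-\E A\|\le1/k$.

For the cost, note that
\begin{equation}\label{eq:block}
Q_jM_jQ_j-Q_{j+1}M_jQ_{j+1}=Q_j(M_jU_j)U_j^\top+U_j(M_jU_j)^\top Q_{j+1}.
\end{equation}
So for $j<J$ we need only $M_jU_j$. It is accumulated one copy at a time, at cost $N_j\cdot\Ot(2^j)=\Ot(k^2)$. For $j=J$ we store the $N_J=\Ot(k)$ copies. Each $Q_j$ can be applied at cost $\Ot(k)$, so $\widehat A$ has size $\Ot(k)$.

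\emph{Step 2: part (b) when $\|A\|_F\le1$.} Let $J'=2J+4$. Given one copy $A$, apply Lemma~\ref{lem:range} to this fixed matrix. We get nested projectors with $Q_0=I$ and $\|Q_jAQ_j\|\le\|Q_jA^2Q_j\|^{1/2}\le2^{-j/2}$ for all $j\le J'$, outside an event of probability $\delta'$. Put $D_j=Q_jAQ_j-Q_{j+1}AQ_{j+1}$. Then
\[\Big\|\E A-\sum_{j<J'}\E D_j\Big\|\le\frac1{4k}+\delta'.\]
As in \eqref{eq:block}, one copy of $D_j$ is an explicit matrix of rank $\Ot(2^j)$ obtained with $\Ot(2^j)$ products. Its norm is always at most $2$, and is at most $2^{1-j/2}$ outside the exceptional event. Setting $D_j$ to zero on that event changes its mean by at most $2\delta'$, and changes a given copy with probability at most $\delta'$. By \eqref{eq:bern} with $b=2^{1-j/2}$ and $v=b^2$, an average of $\Ot(k^22^{-j})$ copies estimates $\E D_j$ within $1/(2kJ')$, with failure probability at most $\delta/J'$. We output the sum of these averages.

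\emph{Step 3: removing the bound.} Attach to each copy the estimate $\nu^2=(2/q)\sum_{a\le q}\|Ag_a\|^2$, using $q=\lceil16\log(1/\delta')\rceil$ Gaussian vectors. Then $\E\nu^2\le2$. For nonnegative weights $c_i$ and independent $\chi^2_1$ variables $\chi_i$, Lemma 1 of \cite{lm} gives $\Pr[\sum_ic_i(\chi_i-1)\le-2\|c\|\sqrt x]\le e^{-x}$. It follows that $\Pr[\|A\|_F>\nu]\le e^{-q/16}\le\delta'$.

Let $\mathcal E_0=\{\nu\le1\}$ and $\mathcal E_l=\{2^{l-1}<\nu\le2^l\}$ for $1\le l\le l_*=\lceil\log_2(6k)\rceil$. By Markov's inequality, $\Pr[\mathcal E_l]\le8\cdot4^{-l}$. By Cauchy--Schwarz, the event $\nu>2^{l_*}$ contributes at most $\sqrt2\cdot2^{-l_*}\le1/(4k)$ to $\E A$.

Let $B_l$ be the average of $4^l$ independent copies of $A\mathbf 1_{\mathcal E_l}$. The expected number of nonzero terms is at most $8$. So for some $b=O(\log(1/\delta'))$, except with probability $(4^l+1)\delta'$, there are at most $b$ such terms and each has Frobenius norm at most $2^l$. On this good event, $\|B_l\|_F\le b2^{-l}$. Let $B_l'$ equal $B_l$ on the good event and zero otherwise. Since $\E\|B_l\|_F^2\le1$,
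\[\|\E B_l'-\E[A\mathbf 1_{\mathcal E_l}]\|\le\sqrt{(4^l+1)\delta'},\]
and these errors sum to at most $1/(4k)$.

Run Step 1 or Step 2 on $B_l$, with norm bound $b2^{-l}$, target error $1/(2k(l_*+1))$ and failure probability $\delta/(2l_*+2)$. The accuracy parameter is $\Ot(k2^{-l})$, so the procedure uses $\Ot(k^24^{-l})$ draws and products. By the choice of $\delta'$, with probability at least $1-\delta/2$ all draws, for all $l$, coincide with the corresponding copies of $B_l'$. The bounded analysis applies to those copies. A draw costs $\Ot(4^l)$. We keep only its nonzero terms and abort if there are more than $b$, so it is stored and multiplied at cost $\Ot(1)$. Summing the outputs over $l$ proves the lemma.
\end{proof}

\subsection{Tracking}
\begin{lemma}\label{lem:track}
Let $0<s\le\eta\le1$. Let $X_0,\dots,X_{T-1}\in\X$ be chosen adaptively, with $\|X_{t+1}-X_t\|_F=O(\eta)$. With probability at least $1-\delta$, there are matrices $V_t$ with $\|V_t-\nabla F(X_t)\|_F\le Cs$ for which we can maintain either of the following at all times.
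\begin{enumerate}
\item[(a)] For each of $\Ot(1)$ prescribed accuracies $s'\ge s$, a symmetric matrix of size $\Ot(1+1/s')$ within $s'$ of $\D(V_t)$. The total cost is $\Ot((1+T\eta)/s^2)$. The memory is $\Ot(1/s)$, plus $\Ot(1)$ past iterates.
\item[(b)] An explicit matrix of rank $\Ot(s^{-2})$ within $s$ of $V_t$. The number of SPO calls is $\Ot((1+T\eta)/s^2)$, and the cost is $\Ot(\mathrm{poly}(T/s))$.
\end{enumerate}
Distances in (a) and (b) are in the spectral norm.
\end{lemma}
\begin{proof}
Consider first a map $g(z;\xi)$ with variance $O(1)$ and $\E\|g(z;\xi)-g(z';\xi)\|^2=O(\|z-z'\|^2)$, and a sequence $z_t$ with steps $O(\eta)$. Number the terms of \eqref{eq:tree} by $j=0,\dots,J$. Term $j$ changes only when $2^j$ divides $t$. For $j<J$ it is the mean of $g(z_{t_j};\xi)-g(z_{t_{j+1}};\xi)$, which has second moment $O(4^j\eta^2)$ because $t_j-t_{j+1}\le2^j$. The variance of term $J$ obeys the same bound, since $1\le2^J\eta\le2$.

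At each multiple of $2^j$, estimate term $j$ from fresh samples to accuracy $s/(J+1)$. For vectors we use a median of means \cite{hsu}. That is, we take logarithmically many averages, each within a third of the target accuracy with probability $3/4$, and choose the one with the smallest median distance to the others. This costs $\Ot(4^j\eta^2/s^2)$. For symmetric matrices with bounded second moment, Lemma~\ref{lem:comp} gives the same bound. At accuracy $s'$ it gives size $\Ot(1+2^j\eta/s')=\Ot(1+1/s')$. The total is
\begin{equation}\label{eq:cost}
\sum_{j\le J}\lceil T2^{-j}\rceil\cdot\Ot(4^j\eta^2/s^2)=\Ot\big((1+T\eta)/s^2\big).
\end{equation}

At time $t$ we run $2K-1$ such trackers in order. For $i=1,\dots,K-1$, let $\hat u_t^i$ estimate $f_i(X_t,\hat u_t^{i-1})$. Put $\hat y_t^K=1$, and for $i=K,\dots,2$ let $\hat y_t^{i-1}$ estimate $\E\,h_i(X_t,\hat u_t^{i-1},\hat y_t^i;\xi)$. The last tracker estimates $\D(V_t)$, where
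\[V_t=\sum_i\E\,G_i(X_t,\hat u_t^{i-1},\hat y_t^i;\xi).\]
A product with one of its random matrices takes at most $4K$ SPO calls. For (b) we take the upper right block of its output.

It remains to check the hypotheses on $g$ and $z_t$. By Assumptions~\ref{a1} and~\ref{a2}, the maps $f_i$, $h_i$ and $G_i$ satisfy the required moment and Lipschitz bounds as long as $\|y\|=O(1)$. In particular, their means are Lipschitz there. The exact quantities $u^i(X)$ and $y^i(X)$ are Lipschitz in $X$, and $\|y^i(X)\|\le H^{K-i}$. Suppose that no estimate has failed so far. By induction along the order above, each $\hat u_t^i$ and $\hat y_t^i$ is within $O(s)$ of its exact value at $X_t$. Thus the adjoints are bounded, the input of each tracker moves by $O(\eta+s)=O(\eta)$ per step, and \eqref{eq:chain} gives $\|V_t-\nabla F(X_t)\|_F=O(s)$. Each estimate uses samples drawn after its arguments are fixed. A union bound over the first failure completes the proof.
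\end{proof}

\subsection{Linear Minimization}
\begin{lemma}\label{lem:eig}
Let $A$ be symmetric with $\|A\|\le s_0$, and put $s_j=s_016^{-j}$. Suppose that for $1\le j\le M$ we have a symmetric $A_j$ of size $\Ot(16^j)$ with $\|A_j-A\|\le s_j$. At cost $\Ot(16^M)$, we can find with probability at least $1-\delta$ a unit vector $w$ with $w^\top Aw\ge\lambda_{\max}(A)-36s_M$.
\end{lemma}
\begin{proof}
Fix a shift $\mu\ge\lambda_{\max}(A)$. Put $A_0=0$ and $B_j=(\mu+2s_j)I-A_j$. Then
\begin{equation}\label{eq:sandwich}
\mu I-A+s_jI\preceq B_j\preceq\mu I-A+3s_jI,
\end{equation}
and so $0\prec B_j\preceq B_{j-1}\preceq48B_j$.

We construct symmetric operators $S_j$ with $\frac12B_j^{-1}\preceq S_j\preceq\frac32B_j^{-1}$. The first is the scalar matrix $S_0=B_0^{-1}$. Given $S_{j-1}$, the eigenvalues of $S_{j-1}B_j$ lie in $[1/96,3/2]$. The ratio of the endpoints is $12^2$. So the Chebyshev polynomial of degree $9$ yields a polynomial $\psi$ of degree $8$ with
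\[|1-x\psi(x)|\le2(11/13)^9<1/2\]
on this interval. Set $S_j=\psi(S_{j-1}B_j)S_{j-1}$. This operator is symmetric, and the eigenvalues of $S_jB_j$ lie in $[1/2,3/2]$, as required. By Horner's rule, the cost $c_j$ of applying $S_j$ satisfies $c_j\le9c_{j-1}+\Ot(16^j)$. Hence $c_M=\Ot(16^M)$. The recursion uses $O(M)$ extra vectors.

Write $S=S_M$, $B=B_M$ and $s=s_M$. Let $w=S^pg/\|S^pg\|$ for a Gaussian vector $g$. Let $\sigma$ be the largest eigenvalue of $S$, and let $g_1$ be the corresponding coordinate of $g$. Splitting the spectrum at $\sigma/2$ gives
\[w^\top S^{-1}w\le\frac2\sigma+\frac{2^{1-2p}\|g\|^2}{\sigma g_1^2}.\]
For $p=O(\log(dM/\delta))$ this is at most $3/\sigma$, except with probability $\delta/(CM)$. Compute $h=w^\top Bw$, and let $\gamma=\mu-\lambda_{\max}(A)$. From $\frac23B\preceq S^{-1}\preceq2B$ and \eqref{eq:sandwich},
\[\gamma\le\mu-w^\top Aw\le h\le9\lambda_{\min}(B)\le9(\gamma+3s).\]
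If $h\le36s$, we return $w$, which has the claimed property. Otherwise $\gamma>s$, and so $\gamma\le h\le36\gamma$. We replace $\mu$ by $\mu-h/36$ and repeat. The new shift is still at least $\lambda_{\max}(A)$, and $\gamma$ is multiplied by at most $35/36$. Starting from $\mu=s_0$, we stop within $O(M)$ rounds.
\end{proof}

\subsection{Completing the Proof}
Since $2\|a_t\|\|b_t\|\le\|w_t\|^2=1$, all $Z_t$ and $X_t$ lie in $\X$. The update can be written as
\[X_{t+1}=X_t+\eta(Z_t-X_t)+E_t,\qquad\|E_t\|_*\le R\eta(1-\eta)^N\le R\eta^2.\]
So the steps have length at most $3R\eta$, and Lemma~\ref{lem:track}(a) applies with $s=s_M=\Theta(\eta)$. For small $\eta$ we have $\|V_t\|\le L+1$. Lemma~\ref{lem:eig}, applied to $\D(V_t)$, then gives
\[\ip{V_t}{Z_t}=-Rw_t^\top\D(V_t)w_t\le-R\|V_t\|+36R\eta.\]
Since $\F(X)=\ip{\nabla F(X)}{X}+R\|\nabla F(X)\|$ and $\|V_t-\nabla F(X_t)\|_F=O(\eta)$, it follows that
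\begin{equation}\label{eq:gap}
\F(X_t)-C\eta\le\ip{\nabla F(X_t)}{X_t-Z_t}\le\F(X_t).
\end{equation}
By smoothness,
\begin{equation}\label{eq:descent}
F(X_{t+1})\le F(X_t)-\eta\F(X_t)+C\eta^2.
\end{equation}
We sum over $t$ and use $F(X_0)-F_\star\le LR$. For suitable $\eta=\Theta(\epsilon)$ and $T=\Theta(\epsilon^{-2})$,
\[\frac1T\sum_{t<T}\F(X_t)\le\frac{LR}{\eta T}+C\eta\le\frac\epsilon4.\]
Thus at least half of the iterates have gap at most $\epsilon/2$. With probability at least $1-\delta/2$, one of the randomly chosen iterates does.

At each chosen iteration we compute $\ip{\widehat G_t}{X_t-Z_t}$, where $\widehat G_t$ is the upper right block of $A_M$. This takes at most $N+1$ products with $A_M$, at cost $\Ot(\epsilon^{-2})$. By \eqref{eq:gap}, the result is within $C\eta\le\epsilon/4$ of $\F(X_t)$. So the iterate with the smallest estimate has gap at most $\epsilon$. We divide the remaining failure probability $\delta/2$ among the calls to the lemmas.

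Tracking costs $\Ot(\eta^{-2}+T/\eta)$. Each eigenvector, and each update or copy of the list representing $X_t$, costs $\Ot(1/\eta)$. The total cost is
\begin{equation}\label{eq:total}
\Ot(\eta^{-2}+T/\eta),
\end{equation}
which is $\Ot(\epsilon^{-3})$. Each stored iterate has at most $N=\Ot(1/\epsilon)$ terms, so the memory is $\Ot(1/\epsilon)$.\qed

\section{Proof of Gradient Mapping (Theorem~\ref{thm:gm})}
Start from $X_0=0$. Use Lemma~\ref{lem:track}(b) with $s=\Theta(\epsilon)$ so small that
\[|\ip{\widehat G_t-\nabla F(X_t)}{Z-X_t}|\le2R\|\widehat G_t-\nabla F(X_t)\|\le\frac\epsilon{8\beta}\qquad\text{for all }Z\in\X.\]
Let $g_t^\star$ be the value of \eqref{eq:v2} with the exact gradient. The minimizer is then $\Pi_\X(X_t-\nabla F(X_t)/\beta)$, and strong convexity gives $\G(X_t)\le2\beta g_t^\star$. If the method stops, then $\G(X_t)\le2\beta(g_t+\epsilon/(8\beta))\le\epsilon$.

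Otherwise, put $\Delta=Z_t-X_t$ and $\gamma=\min\{1,\eta/\|\Delta\|_F\}$. Since $g_t>\epsilon/(4\beta)$,
\[\ip{\nabla F(X_t)}{\Delta}\le-a,\qquad a:=\frac\epsilon{8\beta}+\frac\beta2\|\Delta\|_F^2\ge\frac{\sqrt\epsilon}2\|\Delta\|_F.\]
Also $\frac L2\gamma^2\|\Delta\|_F^2\le\frac L2\eta\gamma\|\Delta\|_F\le\gamma a/2$. Therefore
\[F(X_t)-F(X_{t+1})\ge\frac{\gamma a}2\ge\min\Big\{\frac\epsilon{16\beta},\frac\epsilon{8L}\Big\}.\]
The method stops within $T=O(1/\epsilon)$ steps, each of length at most $\eta$. By Lemma~\ref{lem:track}(b), it makes $\Ot((1+T\eta)/s^2)=\Ot(\epsilon^{-5/2})$ calls.

Finally, $Z_t$ is obtained by thresholding the singular values of $X_t-\widehat G_t/\beta$. The row and column spaces of all these matrices lie in the spans of those of $\widehat G_0,\dots,\widehat G_t$, which have dimension $\Ot(T/s^2)$. The remaining cost is therefore $\Ot(\mathrm{poly}(1/\epsilon))$.\qed

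\section{Proof of Optimal Gap (Theorem~\ref{thm:og})}
Convexity gives $\F(X)\ge F(X)-F_\star$. Substituting this in \eqref{eq:descent} and iterating, we get
\[F(X_T)-F_\star\le(1-\eta)^TLR+C\eta\le\epsilon\]
for the stated parameters. By \eqref{eq:total}, the cost is $\Ot(\epsilon^{-2})$. The memory bound is unchanged.\qed

\section{Proof of Running Time (Theorem~\ref{thm:time})}
We use Frequent Directions \cite{fd}. Given $k$ and a stream of vectors in $\R^d$ whose outer products sum to $\Gamma$, it maintains a positive semidefinite $\widetilde\Gamma$, stored as a sum of at most $2k$ outer products, with
\[0\preceq\Gamma-\widetilde\Gamma\preceq(\tr\Gamma/k)I.\]
It uses $O(dk)$ words and $O(dk)$ amortized operations per vector.

Let $\Gamma_t=\eta\sum_{r<t}(1-\eta)^{t-1-r}w_rw_r^\top$, which has trace at most one. The guarantee above is invariant under scaling. So we can sketch $\Gamma_t$ by inserting the vectors $(1-\eta)^{-r/2}w_r$ and rescaling. For each $0\le j\le J$ we keep a sketch with $k_j=\lceil1/(2^j\eta)\rceil$. All sketches together take $\Ot(dT/\eta)$ operations.

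Let $X_t^{(j)}$ be $-2R$ times the upper right block of sketch $j$. It has at most $2k_j$ rank-one terms. It lies in $\X$, because the off-diagonal block of a positive semidefinite matrix has nuclear norm at most half its trace. The same multiple of the block of $\Gamma_t$ differs from $X_t$ by at most $R(1-\eta)^N\le R\eta$. Hence
\[\|X_t^{(j)}-X_t\|\le3R\,2^j\eta.\]

In every use of \eqref{eq:tree}, replace the matrix component of $z_{t_j}$ by $X_{t_j}^{(j)}$. Since $|a_\xi^\top(X-X')b_\xi|\le\|X-X'\|$, Assumption~\ref{a3} makes all tracked maps Lipschitz in the spectral norm of $X$. So term $j$ obeys the same moment bound $O(4^j\eta^2)$ as before. The sum now telescopes to the mean at $X_t^{(0)}$, which differs from the mean at $X_t$ by $O(\eta)$. The proof of Lemma~\ref{lem:track}(a) with $s=\Theta(\eta)$ thus goes through with larger constants, and so do the proofs of Theorems~\ref{thm:fg} and~\ref{thm:og}.

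A sample drawn for term $j$ is evaluated at no more than two points, which takes $O(dk_j)$ operations. Its matrix block is then a known multiple of $a_\xi b_\xi^\top$, so every later product takes $O(d)$ operations. One refresh of term $j$ draws $\Ot(4^j)$ samples. All evaluations together take
\[\sum_{j\le J}\lceil T2^{-j}\rceil\cdot\Ot(4^j)\cdot O\Big(\frac d{2^j\eta}\Big)=\Ot\big(d(T/\eta+\eta^{-2})\big)\]
operations, which is $d$ times \eqref{eq:total}. Samples are drawn in sequence, and only $\Ot(1/\eta)$ are held at any time.\qed

\section{Proof of Lower Bounds (Theorems~\ref{thm:fglow}, \ref{thm:gmlow} and~\ref{thm:oglow})}
\subsection{Learning One Matrix}
\begin{lemma}\label{lem:key}
Let $\Theta,\Xi^1,\Xi^2,\dots$ be independent $\mathcal N(0,I_D/D)$ vectors, and put $Y^a=\tau\Theta+\Xi^a$. A procedure adaptively observes at most $D/(10\tau^2)$ numbers $\ip{c}{Y^a}$, choosing both $c$ and $a$, and outputs $\widehat\Theta$. Then $\Pr[\|\widehat\Theta-\Theta\|\le1/2]\le(3/4)^{D/2}$.
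\end{lemma}
\begin{proof}
Fix the internal randomness. By Gram--Schmidt, we may assume that the vectors $c$ used with any one index $a$ are orthonormal. Given $\Theta$ and the past, each observation then has law $\mathcal N(\tau\ip c\Theta,1/D)$. So the posterior of $\Theta$ is Gaussian with precision $D(I+\tau^2\sum cc^\top)$. The eigenvalues of this matrix have average at most $1.1D$. By the AM--GM inequality, the posterior density is at most $(1.1D/(2\pi))^{D/2}$. A ball of radius $1/2$ has volume at most $(2\pi e/(4D))^{D/2}$, and $1.1e/4<3/4$.
\end{proof}

We apply the lemma to $m\times k$ matrices with $m\ge k$, so that $D=mk$. A left or right product with $Y^a$, together with one inner product $\ip{Y^a}{W}$, amounts to at most $2m$ observations. The lemma therefore covers up to $k/(20\tau^2)$ such calls. Chebyshev's inequality also gives $\Pr[\|\Theta\|_F>2]\le1/m$.

\begin{proof}[Proof of Theorem~\ref{thm:oglow}]
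Put $\tau=\sqrt{8\lambda\epsilon}\le1$ and $k=\lfloor\lambda^2/\tau^2\rfloor\ge\lambda/(16\epsilon)$. On $m\times k$ matrices, define
\[F(X;\Xi)=\frac\lambda2\|X\|_F^2-\ip{\tau\Theta+\Xi}{X}.\]
Suppose that $\|\Theta\|_F\le2$. Then Assumptions~\ref{a1} and~\ref{a2} hold with an absolute constant. The minimizer $\tau\Theta/\lambda$ has nuclear norm at most $2\tau\sqrt k/\lambda\le2$, so it is feasible. Hence
\[F(X)-F_\star=4\epsilon\,\|\lambda X/\tau-\Theta\|_F^2.\]
Since $k/(20\tau^2)\ge\epsilon^{-2}/2560$, Lemma~\ref{lem:key} applies to the output. For $m=k+C$, with probability at least $3/4$ we have both $\|\Theta\|_F\le2$ and $F(X)-F_\star>\epsilon$. Averaging over $\Theta$ gives a fixed instance.
\end{proof}

\subsection{A Chain of Matrices in a Fixed Ball}
We choose absolute constants in the following order: a small $\kappa>0$, and then small $c_0,\tau_0>0$. In this subsection $C$ is absolute and does not depend on them. Let $\tau\le\tau_0$, let $1\le k\le c_0\tau^{-2}$ be an integer, and put $T=\lfloor1/\tau\rfloor$.

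The instance is determined by orthonormal vectors $v_1,\dots,v_T\in\R^m$ and matrices $\Theta_1,\dots,\Theta_{T-1}\in\R^{m\times k}$. Write $X=[x,W]$ with $x\in\R^m$ and $W\in\R^{m\times k}$. Let $x_t=\ip{v_t}x$, and let $\partial_t$ be the derivative along $v_t$. Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Fix a smooth compactly supported $\omega$ with $\omega(z)=z$ for $|z|\le1$. Define
\begin{gather*}
a_t=2+t\tau,\qquad p_t=\max\{x_t-\tau^2,0\},\qquad q=\Big(1+\sum_{t\le T}a_tp_t^2\Big)^{1/2},\\
b_t=\tau\ip{\Theta_t}W+\kappa\tau x_{t+1}-\kappa\tau^2\,\omega(x_{t+1}/\tau)\,\phi\big(\|W/\tau-\Theta_t\|_F\big),\\
\Psi=\kappa\tau x_1+\sum_{t<T}\phi(x_t)b_t,\\
F(X)=\tfrac12\|X\|_F^2-q-\Psi,\qquad F(X;\xi)=F(X)-\sum_{t<T}\phi(x_t)\ip{\Xi_t}W.
\end{gather*}
A sample $\xi=(\Xi_t)_{t<T}$ consists of $m\times k$ matrices with independent $\mathcal N(0,1/(mk))$ entries. The stochastic gradient is the gradient of $F(\cdot;\xi)$.

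The function $\frac12\|x\|^2-q$ has a nearly stationary point on each ray through $v_t$. The term $b_t$ destroys that point by pushing toward $v_{t+1}$. Near $x_{t+1}=0$, the push is visible only when $W$ is close to $\tau\Theta_t$.

\begin{lemma}\label{lem:hard}
Let $R=3$ and $\|\Theta_t\|_F\le2$ for all $t$. Then Assumptions~\ref{a1} and~\ref{a2} hold with an absolute constant $H$. Moreover, for every $X\in\X$:
\begin{enumerate}
\item[(a)] $\G(X)\ge\min\{1,\beta^2\}\|\nabla F(X)\|_F^2$ and $\F(X)\ge\|\nabla F(X)\|_F/\sqrt{k+1}$;
\item[(b)] if $x_T\le\tau^2$, then $\|\nabla F(X)\|_F>\kappa\tau/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\partial_tq=a_tp_t/q$ and $2<a_t\le3$, so $\|\nabla q\|\le\sqrt3$. This gradient is a $C$-Lipschitz function of $p$, and hence of $x$. On $\X$, each $b_t$ has value, gradient and Hessian bounded by $C$. The same holds for $\phi(x_t)b_t$, and it holds for $\phi(x_t)\ip{\Xi_t}W$ with bound $C\|\Xi_t\|_F$. These terms and their gradients vanish unless $x_t>1/4$. Since $\|x\|\le3$, at most $144$ indices contribute at any point, and at most $288$ to a difference between two points. As $\E\|\Xi_t\|_F^2=1$, the assumptions follow. The same count gives
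\begin{equation}\label{eq:psi}
\Big\|\nabla_W\Psi-\tau\sum_{t<T}\phi(x_t)\Theta_t\Big\|_F\le C\kappa\tau,\qquad
\|\nabla_x\Psi\|\le C\tau(\kappa+\|W\|_F),\qquad\|\nabla\Psi\|_F\le C\tau.
\end{equation}

(a) Put $\Phi=X-\nabla F(X)=\nabla q+\nabla\Psi$. Then $\|\Phi\|_*\le\sqrt3+C\tau\sqrt{k+1}\le2$ if $c_0$ is small. For $\beta\ge1$, the point $X-\nabla F(X)/\beta$ lies between $X$ and $\Phi$. It is therefore feasible, and $\G(X)=\|\nabla F(X)\|_F^2$. The case $\beta<1$ follows from the standard fact that $\|X-\Pi_\X(X-\theta\nabla F(X))\|_F$ is nondecreasing in $\theta$. Next, choose $S$ with $\|S\|_*=1$ and $\ip{\nabla F(X)}S=\|\nabla F(X)\|$. The feasible point $\Phi-S$ shows that $\F(X)\ge\|\nabla F(X)\|$. This proves (a), since $\nabla F(X)$ has $k+1$ columns.

(b) Suppose that $x_T\le\tau^2$ and $\|\nabla F(X)\|_F\le\kappa\tau/2$. By \eqref{eq:psi}, $\|W\|_F\le C\tau$. For $\tau\le\kappa$, it follows that $r=x-\nabla_xq$ satisfies $\|r\|\le C\kappa\tau$. Its coordinates are $r_t=x_t-a_tp_t/q$. If $x_t<0$, then $x_t=r_t$. So $x_t\ge-C\tau$ for all $t$, and thus $b_t\ge-C\tau^2$. We record two consequences:
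\begin{equation}\label{eq:signs}
\phi'(x_t)b_t\ge-C\tau^2\quad(t<T),\qquad\qquad r_t\le x_t-p_t\le\tau^2\quad\text{whenever }q\le a_t.
\end{equation}

If $q\le a_1$, then \eqref{eq:signs} gives
\[-\partial_1F=-r_1+\kappa\tau+\phi'(x_1)b_1\ge\kappa\tau-C\tau^2>\kappa\tau/2,\]
a contradiction.

So $q>a_1>2$, which implies $\|p\|\ge1$. Let $t$ minimize $|a_t-q|$. For $j\ne t$ we have $|1-a_j/q|\ge\tau/8$. Indeed, if $q\le4$ this follows from $|a_j-q|\ge\tau/2$, and if $q>4$ it follows from $a_j\le3$. When $p_j>0$, we have $r_j=\tau^2+p_j(1-a_j/q)$. Therefore
\[\Big(\sum_{j\ne t}p_j^2\Big)^{1/2}\le\frac8\tau\big(\|r\|+\tau^2\sqrt T\big)\le C\kappa+8\sqrt\tau\le\frac18.\]
Hence $x_j<1/4$ for $j\ne t$, and $x_t>1/2$. In particular $t<T$, and the choice of $t$ gives $q\le a_{t+1}$. Now \eqref{eq:psi} yields $\|W-\tau\Theta_t\|_F\le C\kappa\tau<\tau/4$. So the last term of $b_t$ vanishes near $X$, and $\partial_{t+1}b_t=\kappa\tau$. Since $\phi(x_t)=1$, applying \eqref{eq:signs} at index $t+1$ gives
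\[-\partial_{t+1}F\ge\kappa\tau-C\tau^2>\kappa\tau/2,\]
again a contradiction.
\end{proof}

\begin{lemma}\label{lem:slow}
Let $n_0=\lfloor k/(20\tau^2)\rfloor$. For some $m=\mathrm{poly}(1/\tau)$ and every algorithm making at most $(T-1)n_0$ SPO calls, there is an instance as in Lemma~\ref{lem:hard} on which the output has $x_T\le\tau^2$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
Draw $(v_t)$ uniformly among orthonormal tuples, and draw the $\Theta_t$ independently as in Lemma~\ref{lem:key}. Divide the calls into phases $t=1,\dots,T-1$ of length $n_0$. Consider a modified experiment in which calls in phase $t$ are answered according to
\begin{align*}
F^t(X;\xi)={}&\tfrac12\|X\|_F^2-\Big(1+\sum_{j\le t}a_jp_j^2\Big)^{1/2}-\kappa\tau x_1\\
&-\sum_{j<t}\phi(x_j)\big(b_j+\ip{\Xi_j}W\big)-\phi(x_t)\ip{\tau\Theta_t+\Xi_t}W.
\end{align*}
Call a query in phase $t$ \emph{safe} if
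\[|x_j|<\tau^2\ \text{ for all }j>t\qquad\text{and}\qquad\|W/\tau-\Theta_t\|_F>1/2.\]
Near a safe query, the last two terms of $b_t$ cancel and $p_j=\phi(x_j)=0$ for $j>t$. So $F^t(\cdot;\xi)=F(\cdot;\xi)$ there. If all queries of the modified experiment are safe, the two experiments have the same transcript and output.

We now bound probabilities in the modified experiment. A query in phase $t$ is a function of $v_1,\dots,v_t$ and of variables independent of all the $v_j$. Given these, $v_j$ with $j>t$ is uniform on the unit sphere of a space of dimension at least $m-T$. Hence
\[\Pr[|x_j|\ge\tau^2]\le\frac9{\tau^4(m-T)}.\]
The same bound holds for $x_T$ at the output.

Before phase $t$, no answer depends on $\Theta_t$ or on the component $\Xi_t$ of any sample. Condition on all other randomness. An answer in phase $t$ is then determined by one product with $\tau\Theta_t+\Xi_t$ and by $\ip{\tau\Theta_t+\Xi_t}W$. By Lemma~\ref{lem:key}, each query of this phase has $\|W/\tau-\Theta_t\|_F\le1/2$ with probability at most $(3/4)^{m/2}$.

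There are $\mathrm{poly}(1/\tau)$ events to exclude, including the events $\|\Theta_t\|_F>2$. For a sufficiently large $m=\mathrm{poly}(1/\tau)$, their total probability is at most $1/4$. Averaging over $(v_t)$ and $(\Theta_t)$ gives a fixed instance.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:fglow} and~\ref{thm:gmlow}]
By Lemmas~\ref{lem:hard} and~\ref{lem:slow}, finding a point with $\|\nabla F(X)\|_F\le\kappa\tau/2$ requires $(T-1)n_0=\Omega(k\tau^{-3})$ calls.

For Theorem~\ref{thm:gmlow}, take $\tau=2\sqrt\epsilon/(\kappa\min\{1,\beta\})$ and $k=\lfloor c_0\tau^{-2}\rfloor$. By Lemma~\ref{lem:hard}(a), $\G(X)\le\epsilon$ implies $\|\nabla F(X)\|_F\le\kappa\tau/2$. The bound is $\Omega(\tau^{-5})=\Omega(\epsilon^{-5/2})$.

For Theorem~\ref{thm:fglow}, take $\tau=2\sqrt2\,\epsilon/\kappa$ and $k=1$. Then $\F(X)\le\epsilon$ has the same consequence, and the bound is $\Omega(\epsilon^{-3})$.
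\end{proof}

\end{document}
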